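# On the Learnability of Infinitely Deep Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random networks with sign activation are known to become harder to learn as they get deeper. We determine where this stops. Let $N$ be the expected number of layers after which two random inputs to a network of width $n$ collide. We prove that at every depth $h$, the sample complexity and the circuit complexity of the network are both $\min(h,\sqrt N)$, up to factors polynomial in $n$. We also identify the exponential growth rate of $N$. Numerically, an infinitely deep network has complexity about $2^{0.328n}$.

## 1 Introduction

Das, Gollapudi, Kumar and Panigrahy [8] showed that the learnability of a random sign network by statistical queries decays exponentially in its depth. Their proof follows the inner product of two inputs through the layers as a random walk. This walk has two sinks, since inputs that become equal or opposite stay so forever. We call this event a *collision*. In [8] collisions contribute an error term, which at large depths makes the bound vacuous.

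Each layer therefore has two opposing effects: it adds random weights, and it merges some inputs for good. Does the network keep getting harder to learn, and how hard is it at infinite depth?

There are two natural guesses. One is that the limit is as complex as a random odd function on $\{\pm1\}^n$, which takes about $2^n$ examples to learn. The other is that the complexity grows until the mean collision time $N$. Both are wrong. In Section 4 we prove the following.

> Up to factors polynomial in $n$, learning a random sign network of width $n$ and depth $h$ takes $\min(h,\sqrt N)$ examples, and its smallest circuit has $\min(h,\sqrt N)$ gates.

The upper bounds hold for exact computation and for learning under any distribution. The lower bounds hold even for weak approximation under the uniform distribution, and against unbounded learners with membership queries. We show that $N=e^{(\alpha+o(1))n}$ for an explicit constant $\alpha$, which places $\sqrt N$ between $2^{n/4-o(n)}$ and $2^{n/3}$. Numerically $\alpha\approx0.455$.

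The square root comes from a trade-off. Near depth $t=\sqrt N$, a layer takes only about $N/t$ distinct values. So the first $t$ layers and a table of size $N/t$ describe the whole network, however deep it is.

To prove this we must show that collisions are spread among the inputs, rather than concentrated in rare events that merge many at once. Three inputs would collide with probability about $N^{-2}$ if collisions were independent, and the trivial bound is about $N^{-1}$. Our main tool is a correlation inequality that gives $N^{-3/2}$, which is exactly what is needed to reach depth $\sqrt N$. For the matching lower bound, we reflect single neurons so as to reroute the test input while leaving every example untouched.

The statistical correlations studied in [8] stop decaying much earlier. In Section 4.1 we prove the following.

> From depth $n^3$ onwards, the largest mean squared correlation of the network with a fixed function is $N^{-1+o(1)}$.

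**Related work.** Agarwal, Awasthi and Kale [1] extend the statistical query bound of [8] to general activations. Jonasson, Steif and Zetterqvist [10] use the same walk to prove noise sensitivity, including at depths where the walk is absorbed. These results do not determine the number of examples needed. Counting parameters [3] shows that $\tilde O(n^2h)$ examples suffice. We know of no earlier depth-independent upper bound, or matching lower bound, at the scale found here. Mozeika, Li and Saad [12] send the width to infinity first, with the number of inputs fixed, and find that deep sign networks compute uniformly random odd functions. Our result shows that this fails when the width equals the number of inputs.

The walk also appears in physics, as an approximation to the iteration of a single random matrix. Bastolla and Parisi [2] and Toyoizumi and Huang [14] compute its collision exponent by a saddle-point method, and use a birthday argument to predict cycles of length about $\sqrt N$. The constant $\alpha$ comes from that work; Section 3.2 justifies it for our model by standard large deviation arguments.

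For compositions of uniformly random maps, the shrinking of the image is classical [7, 11], and rests on distinct points moving independently. Random reversible circuits have no collisions, and their complexity grows linearly for exponentially long [6]. Our correlation inequality has the form of Finner's inequality [9], but without its independence assumption. Its proof uses the duality between such inequalities and entropy inequalities [5].

## 2 Background and notation

We use the Gaussian model of [8]. The $n\times n$ matrices $W^{(1)},W^{(2)},\dots$ and the vector $v\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. For $x\in\{\pm1\}^n$ let
$$x^{(0)}=x,\qquad x^{(t)}=\mathrm{sgn}(W^{(t)}x^{(t-1)}),\qquad f_h(x)=\mathrm{sgn}(v\cdot x^{(h)}).$$
Almost surely no argument of $\mathrm{sgn}$ vanishes, so $f_h$ is odd. We write $\langle g,f\rangle=E_x[g(x)f(x)]$ for uniform $x$. Circuits have fan-in two and at least one gate. Throughout, $n$ exceeds a large absolute constant and $h\ge1$ is arbitrary.

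Let $\mu(c)=\frac2\pi\arcsin c$. Note that $|\mu(c)|<|c|$ for $0<|c|<1$. Let $\mathrm{Bern}(n,p)$ be the law of the average of $n$ independent signs of mean $p$. For two inputs $x,y$, put $c_t=x^{(t)}\cdot y^{(t)}/n$.

A Gaussian hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$. Hence, given the first $t$ layers, the *agreement bits* $x^{(t+1)}_jy^{(t+1)}_j$ are independent with mean $\mu(c_t)$. As observed in [8], this makes $c_t$ a Markov chain, with
$$c_{t+1}\sim\mathrm{Bern}(n,\mu(c_t)),\qquad E[f_h(x)f_h(y)]=E[c_{h+1}].$$
Since $\mu$ is odd, $|c_t|$ is also a Markov chain.

The *collision time* of $x,y$ is $\tau=\min\{t\ge 0:|c_t|=1\}$. We define
$$N=E[\tau]\ \text{ for independent uniform }x,y,\qquad S=\min(h,\sqrt N).$$
Every pair eventually collides, so $f_h$ is eventually constant in $h$ up to a global sign. This defines the infinitely deep network. Our bounds are uniform in $h$ and so apply to it.

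Finally, set $b=n^3$ and $\eta=e^{-\sqrt n/2}$.

**Lemma 1.** *If $x,y\in\{\pm1\}^n$ are not collinear, then their images under $n-1$ independent random neurons are collinear with probability at most $\eta$.*

*Proof.* The angle between $x$ and $\pm y$ is at least $\arccos(1-2/n)\ge2/\sqrt n$. So the probability is at most $2(1-\frac{2}{\pi\sqrt n})^{n-1}\le\eta$. ∎

## 3 A collision property

In this section we show that a layer at depth about $\sqrt N$ takes at most $\sqrt N$ values. We treat two inputs, then three, and then the whole cube.

### 3.1 Collision rates using random walks

Let $o$ be the smallest possible value of $|c_t|$, which is $0$ for even $n$ and $1/n$ for odd $n$. Let $q$ be the probability that $|c_t|$, started at $o$, reaches $1$ before returning to $o$. Considering the first step alone gives $q\ge2^{1-n}$.

Suppose $c_t^2<4/n$, and put $p=\mu(c_t)$. Then $c_{t+1}$ takes each of the values $o$ and $-o$ with probability at least
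$$2^{-n}\binom n{\lfloor n/2\rfloor}(1-p^2)^{n/2}(1-|p|)\ge\frac{\kappa}{\sqrt n}$$
for an absolute constant $\kappa>0$. We may therefore generate such a step as a mixture, in which with probability $\kappa/\sqrt n$ the walk is *reset* to $\pm o$ with a fair sign.

**Lemma 2.** *From any state, the walk is reset or absorbed within $b$ steps with probability at least $1-4^{-n}$. Consequently, for every $t\ge b$,*
$$|E[c_t]|\le\Pr[\tau\le b]+4^{-n}.$$

*Proof.* Let $s_t=\sqrt{1-c_t^2}$. The product formula for the cosine gives $\cos(\pi p/2)\le1-p^2$ on $[-1,1]$. Taking $p=\mu(c_t)$, we get
$$E[s_{t+1}^2\mid c_t]=(1-1/n)(1-\mu(c_t)^2)\ge(1-1/n)s_t.$$
If $4/n\le c_t^2<1$, then $2/n\le s_t\le1-2/n$, and so
$$E[s_{t+1}^2-s_t^2\mid c_t]\ge s_t(1-s_t)/2\ge1/(2n).$$
Since $s_t^2\in[0,1]$, the expected time to leave this region is at most $2n$. By Markov's inequality, each block of $4n+1$ steps thus produces a reset or an absorption with conditional probability at least $\kappa/(2\sqrt n)$. All blocks within $b$ steps fail with probability at most $e^{-\Omega(n^{3/2})}\le4^{-n}$.

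After a reset the law of the walk is symmetric at all later times, which gives the second claim. ∎

In particular, Lemmas 1 and 2 give $q\le b\eta+4^{-n}$.

**Lemma 3.**

1. *For non-collinear $x,y$, we have $\Pr[\tau\le b]\le b\eta$, and $\Pr[\tau=t]\le2q$ for all $t>b$.*
2. *For any $x,y$, we have $\Pr[\tau\le2b]\ge q/4$.*
3. *For independent uniform $x,y$, we have $\Pr[\tau=t]\le4q$ for all $t\ge0$.*
4. *$1/(32q)\le N\le8b/q$.*

*Proof.* (1) The first bound follows from Lemma 1. Let $q_j$ be the probability that $|c_t|$, started at $o$, is absorbed at step $j$ without having returned to $o$. Thus $\sum_jq_j=q$. Splitting on the last visit to $o$,
$$\Pr[\tau=t\text{ and }|c_s|=o\text{ for some }s<t]=\sum_{s<t}\Pr[|c_s|=o]\,q_{t-s}\le q.\tag{1}$$
For $t>b$, the rest of the event $\{\tau=t\}$ has probability at most $4^{-n}\le q$ by Lemma 2.

(2) With probability at least $1/2$, $|c_t|$ reaches $o$ or $1$ within $b$ steps. From $o$ it is absorbed within $b$ more steps with probability at least $q-4^{-n}\ge q/2$.

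(3) Here $c_0\sim\mathrm{Bern}(n,0)$. Pointwise, this law is at most $(1-1/n)^{-n}\le4$ times $\mathrm{Bern}(n,\mu(o))$, the law of one step from $o$. Now apply (1) to the walk started at $o$.

(4) Part 2 gives $N\le8b/q$. Part 3 gives $\Pr[\tau<1/(8q)]\le1/2+4q\le3/4$, and the lower bound follows. ∎

### 3.2 The exponent

Let
$$D(a\|p)=\frac{1+a}2\ln\frac{1+a}{1+p}+\frac{1-a}2\ln\frac{1-a}{1-p}.$$
The *cost* of a sequence $a_0,\dots,a_L$ is $\sum_{i=1}^LD(a_i\|\mu(a_{i-1}))$. Call a sequence *admissible* if $a_0=0$, $a_L=1$, and all other terms lie in $(0,1)$. Define
$$\alpha=\inf\{\text{cost of an admissible sequence}\}.$$
Taking absolute values does not increase the cost. So every sequence in $[-1,1]$ from $0$ to $\pm1$ costs at least $\alpha$.

**Theorem 4.** *$q=e^{-(\alpha+o(1))n}$ and $N=e^{(\alpha+o(1))n}$.*

*Proof.* We use the standard estimate that $\mathrm{Bern}(n,p)$ gives each possible value $a$ a probability between $e^{-nD(a\|p)}/(n+1)$ and $e^{-nD(a\|p)}$.

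Fix an admissible sequence and round its terms to states of the walk, with $a_0$ rounded to $o$. The walk follows it with probability $e^{-n(\text{cost}+o(1))}$, and in doing so it does not return to $o$. Hence $q\ge e^{-(\alpha+o(1))n}$.

For the converse, start the walk at $o$. As in Lemma 3(2), $q\le2\Pr[\tau\le b]$. Fix $\delta\in(0,1/4)$ and let
$$J=\{a:\delta<|a|<1-\delta\},\qquad\gamma=\inf_{a\in J}\big(|a|-|\mu(a)|\big)>0.$$
A sequence $a_0,\dots,a_L$ inside $J$ satisfies $\sum_i(|a_i|-|\mu(a_{i-1})|)\ge L\gamma-1$. By Pinsker's inequality $D(a\|p)\ge(a-p)^2/2$ and Cauchy–Schwarz, its cost is at least $(L\gamma-1)^2/(2L)$ when $L\gamma\ge 1$. Choose $L=L(\delta)$ so that this exceeds $\alpha$.

An absorbed walk contains a crossing from $|a|\le\delta$ to $|a|\ge1-\delta$ whose intermediate states lie in $J$. By prepending $0$ and appending $\pm1$, we see that the crossing costs at least $\alpha-\epsilon_\delta$, where
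$$\epsilon_\delta=D(\delta\|0)+D(1\|\mu(1-\delta)).$$
Either the crossing has at most $L+1$ steps, or it contains $L$ consecutive steps inside $J$. In both cases the walk contains a segment of at most $L+1$ steps that costs at least $\alpha-\epsilon_\delta$. A union bound over such segments and their starting times gives
$$q\le2b(n+1)^{L+3}e^{-n(\alpha-\epsilon_\delta)}.$$
Let $n\to\infty$ and then $\delta\to0$. The claim about $N$ follows from Lemma 3(4). ∎

The following is proved in the Appendix.

**Lemma 5.** *$\frac12\ln2\le\alpha<0.46$.*

Numerical minimization gives $\alpha\approx0.455$. None of our proofs uses this value.

### 3.3 Three inputs

At any neuron, the three agreement bits of a triple of inputs multiply to $1$. This turns out to be the only fact about their joint law that we need.

**Lemma 6.** *Let $\chi_1,\chi_2,\chi_3$ be random signs with $\chi_1\chi_2\chi_3=1$ and an otherwise arbitrary joint law. For all nonnegative functions $g_1,g_2,g_3$,*
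$$E\prod_ig_i(\chi_i)\le\prod_i\big(E[g_i(\chi_i)^2]\big)^{1/2}.$$

*Proof.* Let $P$ be the joint law, which lives on a set of four points. By continuity we may assume that $P$ and the $g_i$ are positive. Let $Z=E\prod_ig_i$ and $\rho=\prod_ig_i/Z$, so that $E[\rho]=1$.

For a nonnegative measure $\nu$ on the four points, define
$$\Phi(\nu)=\min_{s>0}\sum_\omega\nu_\omega\Big(\rho_\omega\ln\frac{\rho_\omega}s-\rho_\omega+s\Big).$$
Each bracket is nonnegative, so $\Phi$ is monotone in $\nu$. The minimum is attained when $s$ is the $\nu$-average of $\rho$.

Since $E[\rho]=1$, we can write $P=\sum_U\nu^U$, where $U$ ranges over the six pairs of points, $\nu^U$ is supported on $U$, and each nonzero $\nu^U$ gives $\rho$ the average $1$. To do so, repeatedly balance mass at a point with $\rho>1$ against mass at a point with $\rho<1$ until one of the two is used up. Assign each point with $\rho=1$ to any pair containing it. Since $\nu^U\le P|_U$,
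$$E[\rho\ln\rho]=\sum_U\Phi(\nu^U)\le\sum_U\Phi(P|_U).$$

The six pairs are exactly the six sets $\{\chi_i=\pm1\}$. With $\rho_i=E[\rho\mid\chi_i]$, the right side therefore equals $\sum_i(E[\rho\ln\rho]-E[\rho_i\ln\rho_i])$. Rearranging,
$$\sum_iE[\rho_i\ln\rho_i]\le2E[\rho\ln\rho].$$
Using this and then Jensen's inequality,
$$\ln Z=\sum_iE[\rho_i\ln g_i]-E[\rho\ln\rho]\le\frac12\sum_iE\Big[\rho_i\ln\frac{g_i^2}{\rho_i}\Big]\le\frac12\sum_i\ln E[g_i^2].\qquad∎$$

Because the joint law is arbitrary, the inequality passes through any number of layers without loss.

**Theorem 7.** *Fix three inputs. Let $A_1,A_2,A_3$ be events, one for each of the three pairs, each determined by finitely many steps of that pair's walk. Then*
$$\Pr[A_1\cap A_2\cap A_3]\le\sqrt{\Pr[A_1]\Pr[A_2]\Pr[A_3]}.$$

*Proof.* Reveal the rows of the weight matrices one at a time, layer by layer. Let $M_{i,j}$ be the conditional probability of $A_i$ given the first $j$ rows.

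The law of a pair's future agreement bits depends on the revealed rows only through that pair's past agreement bits. So, given the first $j-1$ rows, $M_{i,j}$ is a function of the $i$th pair's agreement bit at row $j$, and its mean is $M_{i,j-1}$.

Lemma 6 with $g_i=\sqrt{M_{i,j}}$ now shows that $\sqrt{M_{1,j}M_{2,j}M_{3,j}}$ is a supermartingale. It starts at the right side of the claim and ends at the indicator of $A_1\cap A_2\cap A_3$. ∎

### 3.4 Shrinking of the image

Let $m=\lfloor n^{-5}q^{-1/2}\rfloor$. For large $n$ we have $m\ge4$, $mq\le1$ and
$$m^2(4bq)^{3/2}\le mq/16.\tag{2}$$
A *line* is a pair $\{x,-x\}$. Every layer maps lines to lines.

**Lemma 8.** *After $3b$ layers, the expected number of distinct images of $m$ distinct lines is at most $m-m^2q/32$.*

*Proof.* Let $\tau_{ij}$ be the collision time of lines $i$ and $j$. Call $j$ *alone at time $t$* if $\tau_{ij}>t$ for all $i\ne j$. The number of lines lost is at least half the number that are not alone. So we are done if the expected number not alone at time $b$ is at least $m/4$.

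Assume otherwise, and fix $i$. For $j\ne i$, let $A_j$ be the event that $j$ is alone at time $b$ and $\tau_{ij}\le3b$. Applying Lemma 3(2) from time $b$,
$$\sum_{j\ne i}\Pr[A_j]\ge\frac q4\Big(\frac{3m}4-1\Big)\ge\frac{mq}8.$$
On $A_j\cap A_l$ with $j\neq l$, all three of $\tau_{ij},\tau_{il},\tau_{jl}$ lie in $(b,3b]$. By Lemma 3(1) and Theorem 7, this has probability at most $(4bq)^{3/2}$.

By inclusion–exclusion and (2), line $i$ is not alone at time $3b$ with probability at least $mq/16$. Summing over $i$ and halving gives the claim. ∎

**Theorem 9.** *Let $T=\lfloor n^{10}\sqrt N\rfloor$. With probability at least $1-2^{-n}$, the map $x\mapsto x^{(T)}$ takes at most $\sqrt N$ values on $\{\pm1\}^n$.*

*Proof.* Let $R_t$ be the number of lines in the image of layer $t$; it is nonincreasing in $t$. If $R_t\ge m$, choose $\lfloor R_t/m\rfloor\ge R_t/(2m)$ disjoint groups of $m$ lines and apply Lemma 8 to each. Given the first $t$ layers, the expectation of $R_{t+3b}$ is then at most $(1-mq/64)R_t$. By induction,
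$$\Pr[R_{3bj}\ge m]\le E\big[R_{3bj}\mathbf 1\{R_{3bj}\ge m\}\big]\le2^n(1-mq/64)^j.$$
For $j=\lceil128n/(mq)\rceil$ this is at most $2^{-n}$. By Lemma 3(4), $3bj=O(n^9\sqrt N)\le T$ and $2m\le\sqrt N$. ∎

## 4 Learnability

We first find where the correlations with a fixed function level off. We then prove the lower bound for arbitrary learners, and finally the matching upper bound.

### 4.1 Statistical correlations

**Theorem 10.** *Uniformly over $h\ge n^3$,*
$$\sup_{\langle g,g\rangle\le1}E[\langle g,f_h\rangle^2]=e^{-(\alpha+o(1))n}.$$
*The function $g(x)=x_1$ achieves this rate.*

*Proof.* Let $K_t(c)=E[c_t\mid c_0=c]$, and let $x,y$ be independent and uniform. Then
$$E[\langle g,f_h\rangle^2]=E[g(x)g(y)K_{h+1}(c_0)].$$
Now $|g(x)g(y)|\le(g(x)^2+g(y)^2)/2$, and $c_0$ is independent of each of $x,y$ separately. So the right side is at most $E|K_{h+1}(c_0)|$. By Lemmas 2 and 3(3) this is at most $5bq$, and Theorem 4 gives the upper bound.

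For $g(x)=x_1$, symmetry among the coordinates shows that the right side equals $E[c_0K_{h+1}(c_0)]$. Let $P$ be the transition matrix of the walk. As $K_t$ is odd,
$$K_{t+1}(c)=\sum_{a>0}\big(P(c,a)-P(c,-a)\big)K_t(a),\qquad\frac{P(c,-a)}{P(c,a)}=\Big(\frac{1-\mu(c)}{1+\mu(c)}\Big)^{na}.$$
For $c>0$ all the coefficients are nonnegative, and hence so is $K_t(c)$. Also $K_t(1)=1$.

Fix an admissible sequence and round it to states of the walk. Keep only the term $c_0=a_1$, and in the recursion keep only the transitions $a_1\to\dots\to a_L=1$. Along these transitions the displayed ratio tends to $0$. The retained term is therefore $e^{-n(\text{cost}+o(1))}$. Taking the infimum of the cost completes the proof. ∎

### 4.2 Hardness for all algorithms

In this subsection $x_1,\dots,x_k$ denote examples and $x$ a test input, all independent and uniform, with $k\ge1$.

Let $w$ be the first row of $W^{(t)}$ and let $u=x^{(t-1)}$. The reflection
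$$\tilde w=w-\tfrac2n(w\cdot u)u$$
flips this neuron's output on the test input. Call layer $t$ *loose* if $w$ and $\tilde w$ give the same sign on each of $x_1^{(t-1)},\dots,x_k^{(t-1)}$.

**Lemma 11.** *Condition on the inputs and on the first $t-1$ layers. If $x$ has not yet collided with an example, then layer $t$ is loose with probability at least $1/(8k\sqrt n)$.*

*Proof.* Write $w=w^\perp+\xi u/\sqrt n$, where $w^\perp\perp u$ and $\xi\sim\mathcal N(0,1)$ is independent of $w^\perp$. The reflection negates $\xi$.

For $y=x_i^{(t-1)}$, the Gaussian $w^\perp\cdot y$ has variance $n-(u\cdot y)^2/n\ge2$. By a union bound, with probability at least $1/2$ all $k$ of these Gaussians exceed $1/(2k)$ in absolute value. Independently, $|\xi|\sqrt n\le1/(2k)$ with probability at least $1/(4k\sqrt n)$. When both events occur, negating $\xi$ changes none of the $k$ signs. ∎

Up to polynomial factors, a loose layer thus appears once every $k$ layers, while $x$ avoids the examples for $N/k$ layers. The next lemma uses this when $k$ is well below $\sqrt N$.

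**Lemma 12.** *Let $r\ge1$ be an integer with $h\ge rn^2k+b$. Let $A\in[-1,1]$ be any function of $x$ and the labeled examples $(x_i,f_h(x_i))$. Then*
$$E[Af_h(x)]^2\le\frac1r+10rn^2k^2q+3b\eta.$$

*Proof.* Let $\ell=n^2k$, and split the first $r\ell$ layers into $r$ consecutive windows of length $\ell$. Let $t_j$ be the first loose layer in window $j$, with $t_j=\infty$ if there is none. Let $\Theta_j$ be the map on weights that replaces $w$ by $\tilde w$ in layer $t_j$, and does nothing if $t_j=\infty$.

For fixed inputs, $\Theta_j$ preserves the law of the weights. Indeed, on the event $\{t_j=t\}$ it applies to one row of layer $t$ an orthogonal map determined by the earlier layers, and the event is invariant under this map. Moreover, $\Theta_j$ changes no activation of any example, so it leaves $A$ unchanged.

Let $\phi_j$ be the output on $x$ after applying $\Theta_j$. Then $E[Af_h(x)]=E[A\phi_j]$ for every $j$. Averaging over $j$ and using Cauchy–Schwarz,
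$$E[Af_h(x)]^2\le E\Big[\Big(\frac1r\sum_j\phi_j\Big)^2\Big]\le\frac1r+\max_{i<j}|E[\phi_i\phi_j]|.\tag{3}$$

Fix $i<j$, and let $y_i^{(t)}$ be the trajectory of $x$ after applying $\Theta_i$. It equals $x^{(t)}$ before layer $t_i$, and differs from it in exactly the first coordinate at layer $t_i$. From then on it is propagated by the original weights. The same holds with $j$ in place of $i$.

Let $G$ be the event that $t_i,t_j<\infty$ and that $y_i^{(t_j)},y_j^{(t_j)}$ are not collinear. Since $t_j$ is a stopping time, on $G$ these two vectors pass through at least $b$ common fresh layers. Lemmas 2 and 3(1) give
$$|E[\phi_i\phi_j]|\le b\eta+4^{-n}+\Pr[G^c].$$

If $G$ fails, then one of the following occurs.

- The input $x$ collides with an example by layer $r\ell$. By Lemma 3(3), this has probability at most $4kq(r\ell+1)$.
- There is no such collision, but window $i$ or $j$ has no loose layer. By Lemma 11, this has probability at most $2e^{-n^{3/2}/8}$.
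- After separating at layer $t_i$, the trajectories of $y_i$ and $x$ collide by layer $r\ell$. By Lemma 3(1), this has probability at most $b\eta+2qr\ell$.
- The vectors $y_i^{(t_j-1)}$ and $x^{(t_j-1)}$ are not collinear, but their images under rows $2,\dots,n$ of layer $t_j$ are. Those rows of $W^{(t)}$ are independent of the earlier layers and of the event $\{t_j=t\}$. By Lemma 1, this has probability at most $\eta$.

Adding these bounds and substituting into (3) proves the lemma. ∎

An entropy count extends this from random examples to arbitrary information about the network.

**Lemma 13.** *Let $M$ be a string of $B\le S/n^{17}$ bits that depends arbitrarily on the weights. Let $g_M:\{\pm1\}^n\to\{\pm1\}$ be determined by $M$. Then $E[\langle g_M,f_h\rangle]\le n^{-2}$.*

*Proof.* If $B=0$, the expectation vanishes by the symmetry $v\mapsto-v$. Otherwise $S\ge n^{17}$. Take $k=\lfloor S/n^{12}\rfloor$ and $r=n^9$. Then $rn^2k+b\le h$, and Lemma 3(4) gives $10rn^2k^2q\le80n^{-10}$. By Lemma 12, every predictor using at most $k$ examples has correlation at most $2n^{-4.5}$ with a new label.

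Let $H$ denote entropy in bits. For a random sign $Y$ and any data $Z$, we have $H(Y\mid Z)\ge1-E\big|E[Y\mid Z]\big|$. The last expectation is the correlation achieved by the best predictor. So the chain rule gives
$$H\big(f_h(x_1),\dots,f_h(x_k)\mid x_1,\dots,x_k\big)\ge k(1-2n^{-4.5}).$$

Suppose that $E[\langle g_M,f_h\rangle]>n^{-2}$. Then each sign $g_M(x_i)f_h(x_i)$ has entropy at most $1-n^{-4}/2$. These signs, together with $M$ and the inputs, determine the labels. So the same conditional entropy is at most $B+k(1-n^{-4}/2)$. This forces $B\ge k/(4n^4)>S/n^{17}$, a contradiction. ∎

**Theorem 14.** *Let $S=\min(h,\sqrt N)$.*

1. *Any algorithm that uses at most $S/n^{17}$ uniform examples and adaptive membership queries in total predicts $f_h$ on a uniform input with probability at most $1/2+n^{-2}$.*
2. *With probability at least $1-1/n$, no circuit $g$ of size at most $S/n^{19}$ has $\langle g,f_h\rangle\ge1/n$.*

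*Proof.* (1) Fix the algorithm's coins and the inputs of its examples. Its hypothesis is then determined by the labels it receives. Apply Lemma 13 with these labels as $M$.

(2) The claim is vacuous if $S<n^{19}$. Since $N\le8b/q\le4b2^n$, a circuit of size at most $S/n^{19}$ can be encoded in $O(S/n^{18})$ bits. Let $M$ encode the one with the largest correlation. This correlation is nonnegative, because $f_h$ is odd and so has correlation $0$ with a constant. Lemma 13 and Markov's inequality finish the proof. ∎

### 4.3 An upper bound

We use two standard facts.

- Every threshold function of $n$ bits has integer weights of $O(n\log n)$ bits [13], and hence a circuit of size at most $n^3$.
- For a finite class $\mathcal H$, given $(\ln|\mathcal H|+n)/\epsilon$ independent examples, every consistent member of $\mathcal H$ has error at most $\epsilon$, except with probability $e^{-n}$ [4].

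**Theorem 15.** *Let $S=\min(h,\sqrt N)$. With probability at least $1-2^{-n}$ over the weights, $f_h$ is computed exactly by a circuit of size $n^{15}S$. In that case it can be learned to error $\epsilon$ under any distribution from $n^{17}S/\epsilon$ examples, with failure probability at most $e^{-n}$.*

*Proof.* Let $T$ be as in Theorem 9. If $h\le T$, then $h\le n^{10}S$. Simulating every neuron takes $(nh+1)n^3\le n^{15}S$ gates.

If $h>T$, then $S=\sqrt N$. Simulate the first $T$ layers with $n^4T\le n^{14}S$ gates. By Theorem 9, with probability at least $1-2^{-n}$ the result is one of at most $\sqrt N$ vectors. All the remaining layers can then be replaced by a lookup table with $O(n\sqrt N)$ gates.

Since $\log S=O(n)$, there are $e^{O(n^{16}S)}$ circuits of size at most $n^{15}S$. The learner outputs any one of them that is consistent with the examples. ∎

Theorems 4, 14 and 15 together give the following.

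**Corollary 16.** *At every depth $h\ge\sqrt N$, including infinite depth, the sample complexity, the membership query complexity and (with high probability) the circuit complexity of a random sign network of width $n$ are all $e^{(\alpha/2+o(1))n}$.*

## 5 Conclusions

Depth makes a random sign network harder to learn only up to the square root of its collision time. At that depth almost no pair of inputs has collided, yet all further layers together add at most a polynomial factor to the complexity.

We have not optimized the powers of $n$, so Theorem 14 is informative only once the depth exceeds a fixed polynomial. The learner in Theorem 15 is economical in examples but not in time. It remains open whether an infinitely deep network can be learned in time $\sqrt N\cdot\mathrm{poly}(n)$.

## Appendix

### A Proof of Lemma 5

For the upper bound, take the sequence $0,\,0.1,\,0.2,\,0.35,\,0.52,\,0.76,\,1$. Its six steps cost at most
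$$0.0051,\quad0.0095,\quad0.0258,\quad0.0483,\quad0.1148,\quad0.2552,$$
which sum to less than $0.46$.

For the lower bound, write $I(c)=D(c\|0)$. We first show that
$$\ln(1+\mu(c)^2)\le I(c)\qquad\text{for }c\in[0,1].\tag{4}$$

Suppose $z=c^2\le3/4$. The function $\mu(c)^2/z$ is a power series in $z$ with nonnegative coefficients, so it is convex. Its values at $z=0$ and $z=3/4$ are $4/\pi^2$ and $16/27$, and both lie below the line $1/2+5z/24$. Since $I(c)\ge z/2+z^2/12$, we get
$$\mu(c)^2\le z/2+5z^2/24\le I(c)+I(c)^2/2\le e^{I(c)}-1.$$

Now suppose $c^2\ge3/4$, and put $s=(1-c)/2\le0.067$. Then $\mu(c)\ge2/3$ and $1-\mu(c)=\frac4\pi\arcsin\sqrt s\ge\frac4\pi\sqrt s$. Hence
$$\frac{1+\mu(c)^2}2\le1-\frac56\cdot\frac4\pi\sqrt s\le1-\sqrt s,$$
and so $\ln(1+\mu(c)^2)\le\ln2-\sqrt s$. On the other hand,
$$I(c)\ge\ln2-s\ln(e/s)\ge\ln2-\sqrt s,$$
because $\sqrt s\ln(e/s)$ increases on $(0,1/e)$ and is below $0.96$ at $s=0.067$. This proves (4).

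Finally, Jensen's inequality gives, for all $a\in[-1,1]$ and $|p|<1$,
$$I(a)-2D(a\|p)=\sum_\pm\frac{1\pm a}2\ln\frac{(1\pm p)^2}{1\pm a}\le\ln(1+p^2).$$
Together with (4), this shows that a step from $c$ to $a$ costs at least $(I(a)-I(c))/2$. Summing along an admissible sequence gives $\alpha\ge I(1)/2=\frac12\ln2$. ∎
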